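\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1:}}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Stochastic Online Linear Regression:\\ the Exact Regret Constant for Every Sub-Gaussian Noise Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading constant of the regret in online linear regression with an arbitrary fixed sequence of bounded features and i.i.d.\ sub-Gaussian noise of unknown law. Ouhamma, Maillard and Perchet bounded this regret by $O(\sigma^2d^2\log^2T)$, and Zhao, Zhou, He and Gu improved the bound to $O(\sigma^2d\log T)$. Let $v$ be the variance of the noise and $\tau\le v$ its inverse Fisher information. We give an algorithm, requiring no knowledge of the problem, whose regret is at most $(C_d+o(1))\log T$ with high probability, for an explicit constant $C_d\le\min\{dv,\,v+d\tau\}$. A local minimax lower bound shows that $C_d$ is optimal. For $d\ge2$ it is smaller than the least-squares constant $dv$ for every non-Gaussian law. For uniform or discrete noise it equals $v$ in every dimension.
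\end{abstract}

\section{Introduction and preliminaries}

Ouhamma, Maillard and Perchet \cite{OMP} analyzed the \emph{forward} algorithm of \cite{Vovk,AW} under unbounded stochastic noise, and suggested that it is optimal in that setting. The order $\sigma^2d\log T$ has since been proved optimal for Gaussian noise \cite{ZZHG}. This leaves open what can be achieved under any other noise law. We answer this question up to a factor $1+o(1)$. The answer depends on the law through two numbers, and it has two regimes.

\paragraph{Setup:} In round $t$ the learner sees $x_t\in\R^d$, predicts $\hat y_t$, and observes
\[
y_t=\mu_t+\epsilon_t,\qquad \mu_t=x_t^\top\theta_*,\qquad \|x_t\|_2\le X,\quad\|\theta_*\|_2\le S,
\]
where $X,S>0$. The regret of \cite{OMP} and the cumulative error are
\[
\bar R_T=\sum_{t\le T}(y_t-\hat y_t)^2-\sum_{t\le T}(y_t-\mu_t)^2,\qquad E_T=\sum_{t\le T}(\hat y_t-\mu_t)^2 .
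\]
We use three nested assumptions, relative to a filtration $(\mathcal F_t)$.
\begin{itemize}
\item[(A1)] $x_t$ is predictable. The noise is adapted and conditionally $\sigma$-sub-Gaussian, that is, $\E[e^{\beta\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\beta^2\sigma^2/2}$ for all $\beta\in\R$. Its conditional variance is at most $v\le\sigma^2$.
\item[(A2)] In addition, $\epsilon_t$ is independent of $\mathcal F_{t-1}$, with a fixed unknown law $F$ of variance $v>0$.
\item[(A3)] In addition, the features are an arbitrary sequence fixed before the first round.
\end{itemize}
The setting described in \cite{OMP} is (A3).

\paragraph{Fisher information:} For $\epsilon\sim F$, let
\begin{equation}\label{eq:fisher}
I(F)=\sup_\psi\frac{(\E\psi'(\epsilon))^2}{\E\psi(\epsilon)^2},\qquad \tau=\frac1{I(F)},
\end{equation}
where $\psi$ ranges over compactly supported $C^1$ functions with $\E\psi(\epsilon)^2>0$. By \cite[Theorem 4.2]{HR}, $I(F)$ is finite if and only if $F$ has an absolutely continuous density $f$ whose score $\ell=-f'/f$ lies in $L^2(F)$, and then $I(F)=\E\ell(\epsilon)^2$. In that case integration by parts gives $\E\ell(\epsilon)=0$ and $\E\,\epsilon\ell(\epsilon)=1$. Hence $0\le\tau\le v$, with $\tau=v$ only for Gaussian laws. If $F$ has an atom, or a density with a jump, then $\tau=0$.

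\paragraph{The forward algorithm:} We need the version with hints \cite{JC}. Take features $u_t$, targets $o_t$, hints $\tilde o_t$ available before $o_t$, and a regularization $\lambda'>0$. The prediction is
\begin{equation}\label{eq:forward}
\hat o_t=u_t^\top V_t^{-1}\Big(\sum_{s<t}u_so_s+u_t\tilde o_t\Big),\qquad V_t=\lambda'\Id+\sum_{s\le t}u_su_s^\top ,
\end{equation}
and $h_t=u_t^\top V_t^{-1}u_t\in[0,1)$ is called the \emph{leverage}. Hints are zero unless specified. For the features $x_t$, a fixed $\lambda>0$ and any target sequence $o$, we write
\[
G_t=\lambda\Id+\sum_{s\le t}x_sx_s^\top,\qquad (\HH o)_t=x_t^\top G_t^{-1}\sum_{s<t}x_so_s .
\]
The algorithm studied in \cite{OMP} predicts $(\HH y)_t$.

\paragraph{Related work}
For bounded adversarial labels, the optimal regret and its uniformity in the features are studied in \cite{Vovk,AW,GGHS,CQRZ}. In the stochastic setting the closest works are \cite{OMP,ZZHG} and Wei's asymptotic analysis of least squares \cite{Wei}. They are recalled in Section~\ref{sec:old}.

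In batch regression with a regular design, it is classical that slopes can be estimated at the Fisher information bound without knowing the noise law \cite{Bickel}. Newey \cite{Newey} does so through moment conditions on transformed residuals, and Feng et al.\ \cite{FKXS} find the best convex loss by score matching. We borrow from this literature the idea of transforming the residuals of a pilot estimate. Its results do not cover arbitrary feature sequences, and such sequences turn out to change the constant.

Two further ingredients have precedents. Leverage thresholds are used to select training rounds in \cite{CGO}, and forward forecasters are aggregated by another forward forecaster in \cite{Rokhlin}.

\paragraph{Paper outline and contributions:} Section~\ref{sec:old} recalls the known bounds. Section~\ref{sec:new} gives the algorithm, its time-uniform regret bound (Theorem~\ref{thm:upper}) and the matching lower bound (Theorem~\ref{thm:lower}). The main new tool is Lemma~\ref{lem:key}, a sharp elliptical potential inequality for regression with an unknown offset. Complete proofs are in the appendices.

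\section{Least-squares bounds and limitations}\label{sec:old}

\subsection{Known regret bounds}

\begin{theorem}[Theorem 3.3 of \cite{OMP}]
With probability at least $1-\delta$, the forward algorithm satisfies, for all $T$,
\[
\bar R_T\le2d\sigma^2\log\Big(1+\frac{TX^2}{\lambda d}\Big)\log\frac{(1+TX^2/\lambda d)^{d/2}}{\delta/2}+o(\log^2T).
\]
\end{theorem}

Its authors note that tighter confidence sets replace one factor $\log T$ by $\log\log T$. Zhao et al.\ \cite{ZZHG} remove this factor together with a factor $d$. For ridge regression with $\lambda$ of order $X^2$, they prove
\[
\bar R_T=O\big(\sigma^2d\log T+X^2S^2+\sigma^2\log(1/\delta)\big).
\]
They also prove a lower bound $\Omega(\sigma^2d\log(T/d))$ for Gaussian noise. Under conditions on the design, Wei \cite{Wei} shows that the cumulative error of least squares is almost surely equivalent to $v$ times the log-determinant of the Gram matrix.

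\subsection{Limitation: only the variance is used}

No analysis can bring the constant of ridge or forward regression below $dv$. Let $x_t$ cycle through $Xe_1,\dots,Xe_d$, where $(e_i)$ is the standard basis. At the $n$-th visit to a coordinate, both predictions have variance $(1+o(1))v/n$ and squared bias $O(n^{-2})$. So $\E\bar R_T=(dv+o(1))\log T$ for every $F$ and every fixed $\lambda$. A smaller constant requires a different algorithm.

\section{High probability bounds with the exact constant}\label{sec:new}

\subsection{The corrected forward algorithm}

Suppose that $m_t$ is close to $\mu_t$, and that $g$ is a smooth function with $\E g'(\epsilon)=0$. To first order, the mean of $g(y_t-m_t)$ does not depend on the error $\mu_t-m_t$. Subtracting $g(y_t-m_t)$ from $y_t$ therefore preserves the signal, and a good $g$ lowers the noise variance from $v$ to nearly $\tau$. The price is an unknown offset $\E g(\epsilon)$, which has to be learned. The algorithm has three layers, and its only input is an arbitrary $\lambda>0$. Put $\Lambda_t=\log^2(et)$.

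\paragraph{Pilot.} Keep a set $\mathcal T$ of rounds, initially empty. Let $m_t^0=(\HH y)_t$. Let $m^1_t$ and $h^1_t$ be the prediction and the leverage at $x_t$ of the forward algorithm with regularization $\lambda$, trained only on the earlier rounds of $\mathcal T$. If
\begin{equation}\label{eq:select}
h_t^1+(m^0_t-m^1_t)^2>1/\Lambda_t,
\end{equation}
add $t$ to $\mathcal T$ and set $m_t=m_t^1$. Otherwise set $m_t=m^0_t$.

\paragraph{Experts.} Let $\mathcal G$ be the countable set of rational linear combinations of $\cos(\pi q\,\cdot)$ and $\sin(\pi q\,\cdot)$, $q\in\mathbb Q$. For $g\in\mathcal G$ put
\[
w_t=g(y_t-m_t),\qquad z_t=y_t-w_t .
\]
\begin{itemize}
\item For rational $\rho\in(0,1)$, the \emph{joint expert} $(g,\rho)$ predicts $x_t^\top\theta$, where $(\theta,b)\in\R^{d+1}$ minimizes
\begin{equation}\label{eq:joint}
\rho\Big[\sum_{s<t}(z_s-x_s^\top\theta+b)^2+\lambda\|\theta\|_2^2\Big]+(1-\rho)\sum_{s<t}(w_s-b)^2+b^2 .
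\end{equation}
\item The \emph{two-stage expert} $g$ predicts $(\HH z)_t+\hat o_t$. Here $\hat o_t$ is given by \eqref{eq:forward} with scalar feature $(\HH\mathbf 1)_t$, target $y_t-(\HH z)_t$, hint $m_t-(\HH z)_t$ and $\lambda'=1$, and $\mathbf 1$ is the constant sequence.
\end{itemize}
Fix an enumeration $k=1,2,\dots$ of all these experts, and denote their predictions by $\hat y^k_t$.

\paragraph{Aggregation.} Set $c_{t,k}=\hat y_t^k-m_t$ if $t\ge2^k$ and $\sum_{s\le t}(\hat y^k_s-m_s)^2\le\Lambda_t$. Otherwise set $c_{t,k}=0$. Run the forward algorithm with features $(2^{-k}c_{t,k})_{k\ge1}$, targets $y_t-m_t$ and $\lambda'=1$. The final prediction $\hat y_t$ is $m_t$ plus its output.

\medskip
Only $\log_2T$ experts matter up to round $T$. The first $T$ rounds therefore take $O(T(d^2+\log T)\log T)$ arithmetic operations and $O(T\log T)$ evaluations of functions in $\mathcal G$.

\subsection{Regret bound}

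For $v>0$ and $0\le\tau\le v$, define
\begin{equation}\label{eq:C}
C_d(v,\tau)=\begin{cases}
v+d\tau&\text{if }2d\tau\le(d-1)v,\\[4pt]
\dfrac{d(d+1)^2\,v\tau}{(d-1)^2v+4d\tau}&\text{otherwise.}
\end{cases}
\end{equation}
This function is continuous and satisfies
\begin{equation}\label{eq:sandwich}
v+(d-1)\tau\le C_d(v,\tau)\le\min\{dv,\ v+d\tau\}.
\end{equation}
Moreover $C_d(v,\tau)<dv$ whenever $d\ge2$ and $\tau<v$.

\begin{theorem}\label{thm:upper}
Let
\[
C=dv\ \text{ under (A1)},\qquad C=\min\{dv,\,v+d\tau\}\ \text{ under (A2)},\qquad C=C_d(v,\tau)\ \text{ under (A3)}.
\]
For every $\eta>0$ there is a constant $K$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$, the corrected forward algorithm satisfies
\[
\bar R_T\le(C+\eta)\log T+K\log(e/\delta)\qquad\text{for all }T\ge1 .
\]
The constant $K$ depends only on $\eta,d,X,S,\sigma,v,\lambda$ and, in the last two cases, on $F$.
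\end{theorem}

\begin{proof}[Proof (sketch)]
The full proof occupies Appendices~\ref{ap:det}--\ref{ap:upper}. The pilot has cumulative error $O(\log T)$, of which only $o(\log T)$ comes from rounds with a large error. Hence $(z_t,w_t)$ behaves like an observation from a linear model in $(\theta_*,\E g(\epsilon))$. Lemma~\ref{lem:key} bounds the total prediction variance in this model over all feature sequences. The corrections $c_{t,k}$ have polylogarithmic sums of squares, so aggregation costs $o(\log T)$.
\end{proof}

For uniform, truncated Gaussian or discrete noise, the bound is $(v+o(1))\log T$ in every dimension, even for predictable features. This improves on the worst case of ridge and forward regression by a factor $d$.

\begin{remark}[Scope]
The gain concerns the leading term as $T\to\infty$ with $d$ and $F$ fixed. The constant $K$ is uniform over feature sequences but is not explicit. It depends on the position in the enumeration of an expert suited to $F$, and may be very large.
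\end{remark}

\subsection{Tightness of the constant}

For $\alpha\in(0,1)$, let $\mathcal N_\alpha(F)$ be the set of laws of $U-\E U$, where $U$ has a density with values in $[1-\alpha,1+\alpha]$ with respect to $F$. Define
\[
\mathcal R_T(F,\alpha)=\inf_{\text{learners}}\ \sup\ \E\bar R_T .
\]
The supremum is over fixed features with $\|x_t\|_2\le X$, over $\|\theta_*\|_2\le S$, and over i.i.d.\ noise with law in $\mathcal N_\alpha(F)$.

\begin{theorem}\label{thm:lower}
For every centered sub-Gaussian law $F$ with $v>0$,
\[
\lim_{\alpha\to0}\liminf_{T\to\infty}\frac{\mathcal R_T(F,\alpha)}{\log T}
=\lim_{\alpha\to0}\limsup_{T\to\infty}\frac{\mathcal R_T(F,\alpha)}{\log T}=C_d(v,\tau).
\]
The lower bound holds for each $\alpha$, even if the learner is given $F$, $T$ and all the features in advance. The upper bound is attained by the corrected forward algorithm.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. The theorem also holds for the regret against the best parameter in hindsight. Indeed, the two regrets differ by the squared norm of a fixed projection of the noise of rank at most $d$, which has bounded expectation.

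\begin{remark}[Hardest features]
Classical efficiency theory suggests the constant $v+(d-1)\tau$: the intercept costs $v$ and each slope costs $\tau$. For $d\ge2$ and $0<\tau<v$, the true constant is strictly larger. In the hardest sequences the coordinates take turns, and the active one grows polynomially. Each of them in turn is then confounded with the offset.
\end{remark}

\begin{remark}[Predictable features]
The constant of Theorem~\ref{thm:upper} under (A2) equals $C_d(v,\tau)$ when $2d\tau\le(d-1)v$, when $d=1$, and for Gaussian noise. By \eqref{eq:sandwich}, it is always within a factor $1+1/d$ of $C_d(v,\tau)$.
\end{remark}

\section{Conclusion}

In the setting of \cite{OMP}, the local minimax regret constant is $C_d(v,\tau)$, and a single algorithm attains it for all sub-Gaussian laws. For $d\ge2$, the plain forward algorithm has the optimal constant only under Gaussian noise. Two questions remain open: closing the factor $1+1/d$ for predictable features, and quantifying the lower-order term under regularity assumptions on $F$.

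\appendix

\section{Deterministic inequalities}\label{ap:det}

Throughout, $K$ and $c$ are positive constants that may change from line to line. They never depend on $T$, $\delta$, $\theta_*$ or the features. For a sequence $o$ we write $\|o\|^2=\sum_{t\le T}\|o_t\|_2^2$. We first recall some standard facts \cite{AW,JC}.

Let $J_0\succ0$, let $U_t$ be matrices and let $o_t$ be vectors. Put $J_t=J_0+\sum_{s\le t}U_s^\top U_s$ and $\hat\vartheta_t=J_t^{-1}\sum_{s\le t}U_s^\top o_s$. Then
\begin{equation}\label{eq:ridge}
\sum_{t\le T}\|o_t-U_t\hat\vartheta_{t-1}\|^2_{(\Id+U_tJ_{t-1}^{-1}U_t^\top)^{-1}}
=\min_\vartheta\Big\{\sum_{t\le T}\|o_t-U_t\vartheta\|_2^2+\|\vartheta\|_{J_0}^2\Big\}.
\end{equation}
Indeed, the objective after $t-1$ rounds is its minimum plus $\|\vartheta-\hat\vartheta_{t-1}\|^2_{J_{t-1}}$. Adding round $t$ therefore raises the minimum by the $t$-th term on the left.

By the Sherman--Morrison formula, the prediction \eqref{eq:forward} equals $(1-h_t)o^{\rm r}_t+h_t\tilde o_t$, where $o_t^{\rm r}$ is the ridge prediction. The weight in \eqref{eq:ridge} is then $1-h_t$. By convexity, for every $\vartheta$,
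\begin{equation}\label{eq:hint}
\|o-\hat o\|^2\le\sum_{t\le T}(o_t-u_t^\top\vartheta)^2+\lambda'\|\vartheta\|_2^2+\sum_{t\le T}h_t(o_t-\tilde o_t)^2 .
\end{equation}
Also $\sum_{t\le T}h_t\le\log\det(V_T/\lambda')$, since $1-h_t=\det V_{t-1}/\det V_t$. For $N$ features of norm at most $X$ in $\R^d$, this is at most $d\log(1+NX^2/\lambda'd)$.

\begin{lemma}\label{lem:basic}
Let $a_t=x_t^\top G_{t-1}^{-1}x_t$. Then, for every sequence $o$,
\[
\sum_{t}a_t^2\le K,\qquad\sum_{t\le T}a_t\le d\log T+K,\qquad\|\HH o\|^2\le6\|o\|^2,\qquad\|\HH\mu-\mu\|^2\le K .
\]
\end{lemma}

\begin{proof}
We have $a_t\le X^2/\lambda$ and
\[
\operatorname{tr}G_{t-1}^{-1}-\operatorname{tr}G_t^{-1}=\frac{\|G_{t-1}^{-1}x_t\|_2^2}{1+a_t}\ge\frac{a_t^2}{X^2(1+X^2/\lambda)} .
\]
Summing gives the first bound. The second follows from $a\le\log(1+a)+a^2/2$ and $\sum_{t\le T}\log(1+a_t)=\log\det(G_T/\lambda)$. Inequality \eqref{eq:hint} with $\vartheta=0$ gives $\|o-\HH o\|^2\le2\|o\|^2$, hence the third. Finally,
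\[
\mu_t-(\HH\mu)_t=(1-h_t)(\mu_t-\mu_t^{\rm r})+h_t\mu_t .
\]
The first part has squared norm at most $\lambda S^2$ by \eqref{eq:ridge}. The second has squared norm at most $X^2S^2\sum a_t^2$.
\end{proof}

For $\rho\in[0,1)$ define
\[
\Phi_d(\rho)=\max_{0<\gamma\le d}\frac{4\rho\gamma^2}{(1+\gamma)^2-4\rho\gamma}.
\]
With $u=1/\gamma$ the fraction is $4\rho/(1-2(2\rho-1)u+u^2)$. So the maximum is attained at $1/\gamma=\max\{1/d,\,2\rho-1\}$, which gives $\gamma\in[1,d]$. Substituting,
\begin{equation}\label{eq:CPhi}
C_d(v,\tau)=\tau\big(d+\Phi_d(1-\tau/v)\big)\qquad\text{for }0<\tau\le v .
\end{equation}
The bounds $\rho/(1-\rho)\le\Phi_d(\rho)\le1/(1-\rho)$, together with \eqref{eq:C}, give \eqref{eq:sandwich}.

\begin{lemma}[Elliptical potential with an offset]\label{lem:key}
Fix $\rho\in(0,1)$ and let
\[
\Sigma_t=\sum_{s\le t}x_s,\qquad q_t=\Sigma_t^\top G_t^{-1}\Sigma_t,\qquad p_t=x_t^\top G_{t-1}^{-1}\Sigma_{t-1},\qquad D_t=t+1-\rho q_t .
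\]
Uniformly over features of norm at most $X$,
\[
\sum_{t\le T}\Big(a_t+\frac{\rho p_t^2}{D_{t-1}}\Big)\le\big(d+\Phi_d(\rho)+o(1)\big)\log T .
\]
\end{lemma}

\begin{proof}
Identity \eqref{eq:ridge} with constant target $1$ reads $t-q_t=\sum_{s\le t}(1-p_s)^2/(1+a_s)$. Therefore $0\le q_t\le t$, and
\[
(1-\rho)(t+1)\le D_t\le t+1,\qquad D_t-D_{t-1}=1-\rho+\rho\,\frac{(1-p_t)^2}{1+a_t}.
\]
Put $\omega_t=1/D_{t-1}$ and $r_t=q_{t-1}/t\in[0,1]$. By the definition of $D_{t-1}$ and by Cauchy--Schwarz,
\begin{equation}\label{eq:k1}
\omega_t(1-\rho r_t)=1/t,\qquad p_t^2\le ta_tr_t .
\end{equation}
In particular $\omega_t(1+p_t^2)\le K(1/t+a_t)$. Expanding the logarithm and the factor $1/(1+a_t)$ gives
\begin{equation}\label{eq:k2}
\log(D_t/D_{t-1})=\omega_t(1-2\rho p_t+\rho p_t^2)+O\big((1/t+a_t)^2\big).
\end{equation}
The remainders have a bounded sum by Lemma~\ref{lem:basic}. With the convention $0/0=0$, \eqref{eq:k1} also gives
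\begin{equation}\label{eq:k3}
\frac{\omega_tp_t^2}{r_t}=\frac{p_t^2}{tr_t}+\rho\omega_tp_t^2\le a_t+\rho\omega_tp_t^2 .
\end{equation}

The vector $(\log T)^{-1}\sum_{t\le T}\omega_t(1,r_t,p_t,p_t^2)$ is uniformly bounded. Let $(N,R,P,Q)$ be any limit point as $T\to\infty$, where the features may vary with $T$. It suffices to prove $\rho Q\le\Phi_d(\rho)$.

Summing the identity in \eqref{eq:k1} and summing \eqref{eq:k2} give
\[
N-\rho R=1,\qquad N-2\rho P+\rho Q=1,
\]
so $2P=R+Q$. Cauchy--Schwarz gives $P^2\le NQ=Q+\rho RQ$. Combined with \eqref{eq:k3}, it also gives $P^2\le R(d+\rho Q)$. Hence
\[
(R+Q)^2/4-\rho RQ\le\min\{Q,\,dR\}.
\]
We may assume $Q>0$, and then $R>0$. With $\gamma=Q/R$, the last inequality becomes
\[
Q\le\min\{\gamma,d\}\,\frac{4\gamma}{(1+\gamma)^2-4\rho\gamma}.
\]
The fraction decreases on $[1,\infty)$, so the right side is maximized at some $\gamma\le d$. Thus $\rho Q\le\Phi_d(\rho)$.
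\end{proof}

\section{Tail inequalities}

Fix a class of environments satisfying (A1) with common parameters. For random variables $(Z_T)$, let $\rate(Z_T)$ be the infimum of the numbers $A>0$ for which there are $K,c>0$ such that
\[
\mathbb P(Z_T>A\log T)\le KT^{-c}\quad\text{for all $T\ge2$ and all environments in the class.}
\]
By a union bound, $\rate$ is subadditive, and $o\mapsto(\rate\|o\|^2)^{1/2}$ satisfies the triangle inequality. Here the sequence $o$ may depend on $T$. If $Z_T\le(A+o(1))\log T+K\log(e/\delta)$ with probability $1-\delta$ for every $\delta$, then $\rate(Z_T)\le A$, as one sees by taking $\delta=T^{-c}$ with $c$ small.

\begin{lemma}\label{lem:mart}
Let $(n_t)$ be adapted and conditionally $\varsigma$-sub-Gaussian, with conditional variance at most $u$. Let $e_t\in\R$ and $\omega_t\in[0,1]$ be predictable, and let $h_t=x_t^\top G_t^{-1}x_t$. For $\eta>0$ there is $K=K(\eta,\varsigma)$ such that each of the following holds for all $T$, with probability at least $1-\delta$:
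\begin{itemize}
\item[(a)] $|2\sum_{t\le T}n_te_t|\le\eta\|e\|^2+K\log(e/\delta)$;
\item[(b)] $\sum_{t\le T}\omega_tn_t^2\le(u+\eta)\sum_{t\le T}\omega_t+K\log(e/\delta)$;
\item[(c)] $\|\HH n\|^2\le(u+\eta)\sum_{t\le T}h_t+K\log(e/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $u\le\varsigma^2$. For (a), apply Ville's maximal inequality to the supermartingales $\exp(\pm\beta\sum n_te_t-\beta^2\varsigma^2\sum e_t^2/2)$ with $\beta=\eta/\varsigma^2$.

For (b), use $e^x\le1+x+x^2e^x$ for $x\ge0$. For small enough $\beta=\beta(\eta,\varsigma)>0$,
\[
\E[e^{\beta\omega_tn_t^2}\mid\mathcal F_{t-1}]\le1+\beta\omega_tu+K(\varsigma)\beta^2\omega_t^2\le e^{\beta\omega_t(u+\eta)},
\]
and Ville's inequality applies again.

For (c), inequality \eqref{eq:hint} with $\vartheta=0$ gives $\|\HH n\|^2\le2\sum n_t(\HH n)_t+\sum h_tn_t^2$. Apply (a) and (b) with a smaller $\eta$.
\end{proof}

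Since $\bar R_T-E_T=-2\sum\epsilon_t(\hat y_t-\mu_t)$, part (a) shows that for any predictable predictions
\begin{equation}\label{eq:equiv}
\rate(\bar R_T)=\rate(E_T).
\end{equation}
Part (c) and Lemma~\ref{lem:basic} show that, with probability at least $1-\delta$, for all $T$,
\begin{equation}\label{eq:fwd}
\|\HH y-\mu\|^2\le(v+\eta)\log\det(G_T/\lambda)+K\log(e/\delta).
\end{equation}

A random vector $n$ is $\varsigma$-sub-Gaussian if $\E e^{\langle u,n\rangle}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$. The next lemma follows the arguments of \cite{HKZ,RV}.

\begin{lemma}\label{lem:quad}
Let $A$ be a deterministic $T\times2T$ matrix with $\|A\|_{\rm op}\le K$ and $\|A\|_{\rm F}^2\le K\log T$.
\begin{itemize}
\item[(a)] If $n$ is $\varsigma_T$-sub-Gaussian with $\varsigma_T\to0$, then $\rate\|An\|^2=0$.
\item[(b)] If $n$ consists of independent $\varsigma$-sub-Gaussian blocks $n_t\in\R^2$, then $\rate(\|An\|^2-\E\|An\|^2)=0$.
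\end{itemize}
\end{lemma}

\begin{proof}
Let $n$ be $\varsigma$-sub-Gaussian and let $Z$ be an independent standard Gaussian vector. For $0\le\beta\le1/(4\varsigma^2\|A\|_{\rm op}^2)$,
\begin{equation}\label{eq:mgf}
\E e^{\beta\|An\|^2}=\E e^{\sqrt{2\beta}\langle Z,An\rangle}\le\E e^{\beta\varsigma^2\|A^\top Z\|^2}\le e^{2\beta\varsigma^2\|A\|_{\rm F}^2}.
\end{equation}
Taking $\beta=1$ for large $T$ proves (a).

For (b), write $An=\sum_tW_t$, where $W_t=A_tn_t$ and $A_t$ is the $t$-th block of two columns. The expansion used for Lemma~\ref{lem:mart}(b) gives, for small $\beta>0$,
\[
\E\exp\Big(\beta\sum_t(\|W_t\|^2-\E\|W_t\|^2)\Big)\le\exp\Big(K\beta^2\sum_t\|A_t\|_{\rm F}^4\Big)\le T^{K\beta^2}.
\]
For $\mathcal J\subset\{1,\dots,T\}$ put $W_{\mathcal J}=\sum_{t\in\mathcal J}W_t$. The sum $O=\sum_{s\ne t}\langle W_s,W_t\rangle$ is the average of $4\langle W_{\mathcal J},W_{\mathcal J^c}\rangle$ over all $\mathcal J$. Apply Jensen's inequality, condition on $W_{\mathcal J}$, and use \eqref{eq:mgf}:
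\[
\E e^{\beta O}\le\max_{\mathcal J}\E\exp\big(8\beta^2\varsigma^2\|A\|_{\rm op}^2\|W_{\mathcal J}\|^2\big)\le T^{K\beta^2}.
\]
Each of the two sums thus exceeds $\eta\log T$ with probability at most $T^{K\beta^2-\beta\eta}$. Choose $\beta$ small.
\end{proof}

\section{Analysis of the pilot}

Put
\[
\Delta_t=\mu_t-m_t,\qquad T_0=\lceil\exp((\log T)^{3/4})\rceil,\qquad\bar\Delta=(\log T)^{-1/5}.
\]
Call a round $t\le T$ \emph{regular} if $t>T_0$ and $|\Delta_t|\le\bar\Delta$, and \emph{irregular} otherwise. For fixed $T$, regularity is predictable.

\begin{lemma}\label{lem:pilot}
Under (A1):
\begin{itemize}
\item[(a)] $\rate\big(\sum_{t\text{ irregular}}\Delta_t^2\big)=0$;
\item[(b)] $\rate\|\Delta\|^2\le dv$;
\item[(c)] if $\omega_t\in[0,1]$ is predictable and $\sum_{t\le T}\omega_t$ has a deterministic bound $(A+o(1))\log T$, then $\rate\big(\sum_{t\le T}\omega_t(y_t-m_t)^2\big)\le Av$.
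\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal T_T=\mathcal T\cap[1,T]$, and put
\[
E^0_T=\sum_{t\le T}(m_t^0-\mu_t)^2,\qquad E^1_T=\sum_{t\in\mathcal T_T}(m^1_t-\mu_t)^2 .
\]
Apply \eqref{eq:fwd} with $\eta=1$ to the features $x_t$ and to the predictable features $x_t\mathbf 1\{t\in\mathcal T\}$. With probability at least $1-\delta$, for all $t$,
\[
E_t^0\le K\log(et/\delta),\qquad E^1_t\le K\log\big(e(1+|\mathcal T_t|)/\delta\big).
\]
Take $\delta=T^{-c}$ with $c\le1$. Summing \eqref{eq:select} over $\mathcal T_T$ gives
\[
|\mathcal T_T|/\Lambda_T\le\sum_{t\in\mathcal T_T}h_t^1+2E_T^0+2E^1_T\le K\log T .
\]
So $|\mathcal T_T|\le K\log^3T$, and $E^1_T+E^0_{T_0}\le Kc\log T+o(\log T)$ with $K$ independent of $c$. Therefore
\[
\rate(E^1_T+E^0_{T_0})=0.
\]
Since $\|\Delta\|^2\le E^0_T+E_T^1$, part (b) follows from \eqref{eq:fwd}.

Let $G^1_t=\lambda\Id+\sum_{s\in\mathcal T_t}x_sx_s^\top$ and $Y_t=\sum_{s\in\mathcal T_t}\epsilon_sx_s$. By \cite[Theorem 1]{APS}, with probability at least $1-1/T$, for all $t$,
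\[
\|Y_t\|^2_{(G_t^1)^{-1}}\le\sigma^2\log\det(G^1_t/\lambda)+2\sigma^2\log T .
\]
We have
\[
m^1_t-\mu_t=x_t^\top(G^1_{t-1}+x_tx_t^\top)^{-1}(Y_{t-1}-\lambda\theta_*-\mu_tx_t).
\]
On the event above, Cauchy--Schwarz gives $|m_t^1-\mu_t|\le K\sqrt{h^1_t\log T}$ for $t\le T$. If $T_0<t\le T$ and $t\notin\mathcal T$, then \eqref{eq:select} fails, so
\[
|\Delta_t|\le K\sqrt{\log T/\Lambda_t}\le K(\log T)^{-1/4}.
\]
For large $T$, all irregular rounds therefore lie in $\mathcal T\cup[1,T_0]$. Their total error is at most $E^1_T+E^0_{T_0}$, which proves (a).

For (c), write $y_t-m_t=\epsilon_t+\Delta_t$. Lemma~\ref{lem:mart}(b) gives $\rate(\sum\omega_t\epsilon_t^2)\le Av$. The sum $\sum\omega_t\Delta_t^2$ is at most $\bar\Delta^2\sum\omega_t+\sum_{t\text{ irregular}}\Delta_t^2$, which has rate $0$. The triangle inequality concludes.
\end{proof}

\section{Analysis of the corrected forward algorithm (Proof of Theorem~\ref{thm:upper})}\label{ap:upper}

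The first four steps assume (A2). Fix rationals $\tau'>\tau$ and $\kappa'>v-\tau$, and a number $\eta>0$. Put $\rho=\kappa'/(\tau'+\kappa')$. We write $K_0$ for constants that do not depend on $\eta$ or on the function $g$ chosen below.

\step{First step} There is $g\in\mathcal G$ such that
\begin{equation}\label{eq:g}
|\E g'(\epsilon)|<\eta,\qquad\Cov\begin{pmatrix}\epsilon-g(\epsilon)\\ g(\epsilon)\end{pmatrix}\prec\diag(\tau',\kappa').
\end{equation}

By \eqref{eq:fisher}, there are compactly supported $C^1$ functions $\psi_j$ with $\E\psi_j'(\epsilon)=1$ and $\E\psi_j(\epsilon)^2\to\tau$. If $\tau=0$, then $\psi_j\to0$ in $L^2(F)$. If $\tau>0$, then $\E\psi_j\ell=1$ by integration by parts, so
\[
\E(\psi_j-\tau\ell)^2=\E\psi_j^2-\tau\to0 .
\]
In both cases the covariance matrix of $(\psi_j(\epsilon),\epsilon-\psi_j(\epsilon))$ tends to $\diag(\tau,v-\tau)$. Thus $g_0(u)=u-\psi_j(u)$ satisfies \eqref{eq:g} for large $j$.

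Condition \eqref{eq:g} is open for the seminorm $(\E g(\epsilon)^2+\E g'(\epsilon)^2)^{1/2}$, so it remains to approximate $g_0$ in this seminorm. First multiply $g_0$ by a smooth cutoff $\chi(\cdot/n)$. Then make the result periodic, with a large integer period. Both operations converge by dominated convergence, since $g_0'$ is bounded. Finally take a Fej\'er mean, which converges uniformly together with its derivative, and round its coefficients to rationals.

\step{Second step} We decompose $w_t$. Let $B$ bound $|g|$, $|g'|$ and $|g''|$. Put $b_*=\E g(\epsilon)$ and $\xi_t=g(\epsilon_t)-b_*$. Define
\[
\iota_t=g(\epsilon_t+\Delta_t)-g(\epsilon_t),\qquad
\zeta_t=\mathbf 1\{t\text{ regular}\}\big(\iota_t-\E[\iota_t\mid\mathcal F_{t-1}]\big),\qquad\nu_t=\iota_t-\zeta_t .
\]
Then
\begin{equation}\label{eq:decomp}
w_t=b_*+\xi_t+\zeta_t+\nu_t,\qquad z_t=\mu_t-b_*+(\epsilon_t-\xi_t)-\zeta_t-\nu_t .
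\end{equation}
The $\zeta_t$ are martingale differences bounded by $2B\bar\Delta$. By Hoeffding's lemma they are conditionally $2B\bar\Delta$-sub-Gaussian, so the vector $\zeta$ is $2B\bar\Delta$-sub-Gaussian. Recall that $\bar\Delta\to0$.

On regular rounds, Taylor's formula gives $|\nu_t|\le(\eta+B\bar\Delta)|\Delta_t|$. On irregular rounds, $|\nu_t|\le B|\Delta_t|$. By Lemma~\ref{lem:pilot}(a) and (b),
\begin{equation}\label{eq:nu}
\rate\|\nu\|^2\le\eta^2d\sigma^2 .
\end{equation}

\step{Third step} Under (A3), the joint expert $(g,\rho)$ satisfies
\begin{equation}\label{eq:jointrate}
\rate(E_T)^{1/2}\le C_d(\tau'+\kappa',\tau')^{1/2}+K_0\eta .
\end{equation}

The objective \eqref{eq:joint} is the one in \eqref{eq:ridge}, with $\vartheta=(\theta,b)$, $J_0=\diag(\rho\lambda\Id,1)$ and
\[
U_t=\begin{pmatrix}\sqrt\rho\,x_t^\top&-\sqrt\rho\\0&\sqrt{1-\rho}\end{pmatrix},\qquad
o_t=\begin{pmatrix}\sqrt\rho\,z_t\\\sqrt{1-\rho}\,w_t\end{pmatrix},\qquad
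J_t=\begin{pmatrix}\rho G_t&-\rho\Sigma_t\\-\rho\Sigma_t^\top&t+1\end{pmatrix}.
\]
Write $\tilde x_t=(x_t,0)$. The vector of predictions is $Ao$, where $(Ao)_t=\tilde x_t^\top J_{t-1}^{-1}\sum_{s<t}U_s^\top o_s$. Under (A3) the matrix $A$ is deterministic.

We have $U_tJ_{t-1}^{-1}U_t^\top\preceq(1+X^2/\lambda)\Id$ and $\tilde x_t^\top=(\rho^{-1/2},(1-\rho)^{-1/2})U_t$. Put $\vartheta_*=(\theta_*,b_*)$. Apply \eqref{eq:ridge} to an arbitrary input with comparator $0$, and to the input $(U_t\vartheta_*)_t$ with comparator $\vartheta_*$. This gives
\[
\|A\|_{\rm op}\le K_0,\qquad\|A(U_t\vartheta_*)_t-\mu\|^2\le K .
\]
Row $t$ of $A$ has squared norm
\[
\tilde x_t^\top J_{t-1}^{-1}(J_{t-1}-J_0)J_{t-1}^{-1}\tilde x_t\le\tilde x_t^\top J_{t-1}^{-1}\tilde x_t=\frac{a_t}\rho+\frac{p_t^2}{D_{t-1}},
\]
because $D_{t-1}$ is the Schur complement of $\rho G_{t-1}$ in $J_{t-1}$. By Lemma~\ref{lem:key},
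\[
\rho\|A\|_{\rm F}^2\le(d+\Phi_d(\rho)+o(1))\log T .
\]

By \eqref{eq:decomp}, $o_t=U_t\vartheta_*+n_t+(\zeta_t+\nu_t)\mathbf u$, where
\[
n_t=\big(\sqrt\rho\,(\epsilon_t-\xi_t),\ \sqrt{1-\rho}\,\xi_t\big),\qquad\mathbf u=\big(-\sqrt\rho,\ \sqrt{1-\rho}\big).
\]
The $n_t$ are independent, centered and sub-Gaussian. Since $(1-\rho)\kappa'=\rho\tau'$, condition \eqref{eq:g} gives $\Cov(n_t)\preceq\rho\tau'\Id$. Hence $\E\|An\|^2\le\rho\tau'\|A\|^2_{\rm F}$. Lemma~\ref{lem:quad}(b) and \eqref{eq:CPhi} yield
\[
\rate\|An\|^2\le\tau'(d+\Phi_d(\rho))=C_d(\tau'+\kappa',\tau').
\]
The contribution of $\zeta$ has rate $0$ by Lemma~\ref{lem:quad}(a). That of $\nu$ has rate at most $K_0\eta^2$ by \eqref{eq:nu}. The triangle inequality gives \eqref{eq:jointrate}.

\step{Fourth step} Under (A2), the two-stage expert $g$ satisfies
\begin{equation}\label{eq:tworate}
\rate(E_T)\le v+(\sqrt{d\tau'}+K_0\eta)^2 .
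\end{equation}

Consider the predictable sequence $\HH z+b_*\HH\mathbf 1$. By \eqref{eq:decomp}, its error is
\[
(\HH\mu-\mu)+\HH(\epsilon-\xi)-\HH\zeta-\HH\nu .
\]
By Lemma~\ref{lem:basic}, Lemma~\ref{lem:mart}(c) and \eqref{eq:nu}, the squared norms of these four terms have rates at most $0$, $d\tau'$, $0$ and $6\eta^2d\sigma^2$. By \eqref{eq:equiv}, the regret of this sequence has rate at most $(\sqrt{d\tau'}+K_0\eta)^2$.

Apply \eqref{eq:hint} with comparator $b_*$. The regret of the expert exceeds that of this sequence by at most $b_*^2+\sum h_t(y_t-m_t)^2$. Here the leverages are predictable and satisfy
\[
\sum_{t\le T}h_t\le\log(1+\|\HH\mathbf 1\|^2)\le\log(1+6T).
\]
By Lemma~\ref{lem:pilot}(c), the excess has rate at most $v$. Using \eqref{eq:equiv} again proves \eqref{eq:tworate}.

\step{Combining the steps} For every $k$ we have $\sum_{t\le T}c_{t,k}^2\le\Lambda_T$, as one sees at the last round $t\le T$ with $c_{t,k}\neq0$. By Hadamard's inequality, the leverages $\bar h_t$ of the aggregation layer satisfy
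\[
\sum_{t\le T}\bar h_t\le\sum_{k\ge1}\log(1+4^{-k}\Lambda_T)\le K(1+\log\Lambda_T)^2=o(\log T).
\]
So $\sum\bar h_t(y_t-m_t)^2$ has rate $0$ by Lemma~\ref{lem:pilot}(c). Apply \eqref{eq:hint} with comparator $0$, then \eqref{eq:equiv} and Lemma~\ref{lem:pilot}(b). The final predictions satisfy $\rate(E_T)\le dv$ under (A1) alone.

Now let $k$ be an expert whose error has a finite rate. Then $\|\hat y^k-m\|^2\le K\log T$ with probability at least $1-KT^{-c}$. For $t>T_0$ we have $\Lambda_t\ge(\log T)^{3/2}$. So on this event, for large $T$, we have $m_t+c_{t,k}=\hat y_t^k$ whenever $T_0<t\le T$. Consequently
\[
\sum_{t\le T}(m_t+c_{t,k}-\mu_t)^2\le\|\hat y^k-\mu\|^2+\sum_{t\le T_0}\Delta_t^2 ,
\]
and the last sum has rate $0$ by Lemma~\ref{lem:pilot}(a). Apply \eqref{eq:hint} with comparator $2^ke_k$, whose penalty is the constant $4^k$, and use \eqref{eq:equiv}. The error of the final predictions has rate at most that of expert $k$.

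In \eqref{eq:jointrate} and \eqref{eq:tworate}, first let $\eta\to0$, and then let $(\tau',\kappa')\to(\tau,v-\tau)$. By continuity of $C_d$, the final predictions satisfy $\rate(E_T)\le C$ in all three cases.

It remains to make the bound uniform in time. Fix $C'>C$. For $j\ge1$,
\[
\mathbb P(E_{2^j}>C'\log2^j)\le K2^{-cj}.
\]
These probabilities sum to at most $\delta/2$ over $j\ge j_0$, for some $j_0\le K\log(e/\delta)$. Since $E_T$ is nondecreasing, with probability at least $1-\delta/2$ we have $E_T\le C'\log(2T)+C'j_0\log2$ for all $T$. Lemma~\ref{lem:mart}(a), with a small parameter, turns this into the stated bound on $\bar R_T$. \qed

\section{Local minimax regret (Proof of Theorem~\ref{thm:lower})}\label{ap:lower}

\subsection{Upper bound}

All laws in $\mathcal N_\alpha(F)$, $\alpha<1$, are sub-Gaussian with a common constant, because the tails of $U$ are at most twice those of $F$. Fix $\tau'$, $\kappa'$, $\eta$ and a function $g$ satisfying \eqref{eq:g} for $F$. The functions $g,g'$ are bounded and Lipschitz, and $|\E U|\le\alpha\sqrt v$. So \eqref{eq:g} holds throughout $\mathcal N_\alpha(F)$ for small $\alpha$.

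The proof of \eqref{eq:jointrate} and the aggregation argument use the noise law only through \eqref{eq:g} and its sub-Gaussian constant. They therefore hold uniformly over this class. Integrating the resulting tail bound over $\delta$ gives
\[
\limsup_{T\to\infty}\frac{\mathcal R_T(F,\alpha)}{\log T}\le\big(C_d(\tau'+\kappa',\tau')^{1/2}+K_0\eta\big)^2 .
\]
Let $\alpha\to0$, then $\eta\to0$, then $(\tau',\kappa')\to(\tau,v-\tau)$.

\subsection{Lower bound}

Since $\E\bar R_T=\E E_T$, it suffices to bound the Bayes risk of each prediction from below. As in \cite{GGHS}, we use the van Trees inequality \cite{GL}, in the following form. Let $\vartheta$ have a smooth, compactly supported product density with finite information matrix $\mathcal I_0$. Let the likelihood be absolutely continuous in each coordinate of $\vartheta$, with bounded information matrix $\mathcal I(\vartheta)$. Then every estimator of $u^\top\vartheta$ has Bayes squared risk at least $u^\top(\mathcal I_0+\E\mathcal I(\vartheta))^{-1}u$. All priors below are of this type and do not depend on $T$.

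Fix $\alpha$ and $\eta>0$. Let $\varphi$ be a bounded $C^1$ function with bounded derivative and $\E\varphi(\epsilon)=0$. It can be chosen arbitrarily close to $u\mapsto u/v$ in $L^2(F)$. Put $c_\varphi=\E\,\epsilon\varphi(\epsilon)$. Let $F_\beta$ be the law of $U-c_\varphi\beta$, where $U\sim(1+\beta\varphi)F$. For small $|\beta|$, this law belongs to $\mathcal N_\alpha(F)$.

\step{First step} Suppose $\tau=0$, so that $C_d=v$. Take $x_t=Xe_1$, $\theta_*=c_\varphi\beta e_1/X$ and noise law $F_\beta$, with a prior on $\beta$ supported near $0$. The labels are i.i.d.\ with law $(1+\beta\varphi)F$, and each carries information at most $(1+\eta)\E\varphi^2$. Hence
\[
\E(\hat y_t-\mu_t)^2\ge\frac{c_\varphi^2}{K+(1+\eta)\,t\,\E\varphi^2}.
\]
Sum over $t$, then let $\eta\to0$ and $\varphi\to u/v$. This gives the constant $v$. From now on $\tau>0$ and $\rho=1-\tau/v$.

\step{Second step} We bound the risk of one round. Suppose first that $\rho>0$. A label with mean $\mu$ and noise law $F_\beta$ has density $f(u)(1+\beta\varphi(u))$, where $u=y-\mu+c_\varphi\beta$. Its scores in $\mu$ and $\beta$ are
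\[
\ell_\beta=\ell-\frac{\beta\varphi'}{1+\beta\varphi}\qquad\text{and}\qquad\frac{\varphi}{1+\beta\varphi}-c_\varphi\ell_\beta .
\]
The information matrix does not depend on $\mu$. As $\beta\to0$ and then $\varphi\to u/v$, it tends to the Gram matrix of $(\ell,\,u/v-\ell)$ in $L^2(F)$, namely
\[
\mathcal I_*=\frac1\tau\begin{pmatrix}1&-\rho\\-\rho&\rho\end{pmatrix}\succ0 .
\]
Choose $\varphi$ and the support of the prior on $\beta$ so that the information is at most $(1+\eta)\mathcal I_*$. Give the coordinates of $\theta_*$ independent priors on $[-S/\sqrt d,S/\sqrt d]$, independent of $\beta$.

We use features of the form $x_t=\chi_te_{i(t)}$. Put
\[
\Gamma_t=\sum_{s<t,\ i(s)=i(t)}\chi_s^2,\qquad\Xi_t=\sum_{s<t,\ i(s)=i(t)}\chi_s,\qquad r_t=\frac{\Xi_t^2}{t\Gamma_t}\le1 .
\]
The sequence chosen below has $\Gamma_t\to\infty$. Condition on all coordinates of $\theta_*$ other than $i(t)$. The information of the first $t-1$ labels about $(\theta_{*,i(t)},\beta)$ is at most $(1+\eta)\mathcal I_t$, where
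\[
\mathcal I_t=\frac1\tau\begin{pmatrix}\Gamma_t&-\rho\Xi_t\\-\rho\Xi_t&\rho t\end{pmatrix}\succeq\frac{1-\sqrt\rho}\tau\diag(\Gamma_t,\rho t).
\]
For $t$ beyond some $t_0$, the prior information is at most $\eta\mathcal I_t$. The van Trees inequality then gives
\begin{equation}\label{eq:vt}
\frac{1+2\eta}\tau\,\E(\hat y_t-\mu_t)^2\ge\frac{\chi_t^2}{\Gamma_t(1-\rho r_t)}=\frac{\chi_t^2}{\Gamma_t}+\frac{\chi_t^2}{\Gamma_t}\cdot\frac{\rho r_t}{1-\rho r_t}.
\end{equation}
If $\rho=0$, the same bound follows by fixing $\beta=0$.

\step{Third step} We choose the features. Let $\gamma\in[1,d]$ attain the maximum defining $\Phi_d(\rho)$, and let $M$ be a large integer. Put $x_1=0$. For $j\ge1$ and $M^{j-1}<t\le M^j$, take
\[
i(t)\equiv j\pmod d,\qquad\chi_t=X(t/M^j)^{(\gamma-1)/2}\le X .
\]

For the first term of \eqref{eq:vt}, use $\chi_t^2/\Gamma_t\ge\log(1+\chi_t^2/\Gamma_t)$ and telescope along each coordinate. For large $T$, every coordinate has completed a block ending between $T/M^d$ and $T$. Its sum of squares is thus at least $c_MT$ for some $c_M>0$. Therefore
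\[
\sum_{t_0\le t\le T}\chi_t^2/\Gamma_t\ge d\log T-O(1).
\]

For the second term, consider the rounds with $M^{j-1}\log M\le t\le M^j$. The same coordinate was last used no later than round $M^{j-d}$. Comparing sums with integrals,
\[
\Gamma_t\le\frac{t\chi_t^2}\gamma+X^2M^{j-d},\qquad
\Xi_t\ge\frac{2t\chi_t}{\gamma+1}\Big[\Big(1-\frac1t\Big)^{\frac{\gamma+1}2}-\Big(\frac{M^{j-1}}t\Big)^{\frac{\gamma+1}2}\Big].
\]
Because $1\le\gamma\le d$, we also have $t\chi_t^2\ge X^2M^{j-\gamma}(\log M)^\gamma\ge X^2M^{j-d}\log M$. Write $o_M(1)$ for quantities tending to $0$ as $M\to\infty$, uniformly over these rounds. Then
\[
\frac{\chi_t^2}{\Gamma_t}\ge\frac{\gamma-o_M(1)}t,\qquad r_t\ge\frac{4\gamma}{(1+\gamma)^2}-o_M(1).
\]
On these rounds, the second term of \eqref{eq:vt} is therefore at least $(\Phi_d(\rho)-o_M(1))/t$. It is nonnegative on all other rounds. Within each complete block, the sum of $1/t$ over these rounds is $(1-o_M(1))\log M$.

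\step{Combining the steps} Summing \eqref{eq:vt} over $t$ gives
\[
\liminf_{T\to\infty}\frac{\mathcal R_T(F,\alpha)}{\log T}\ge\frac{\tau}{1+2\eta}\big(d+\Phi_d(\rho)-o_M(1)\big).
\]
Let $M\to\infty$ and $\eta\to0$. By \eqref{eq:CPhi}, the right side tends to $C_d(v,\tau)$. The features do not depend on $(\theta_*,\beta)$, so the bound also holds for a learner who is given them in advance, together with $F$ and $T$. \qed

\end{document}
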